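# Deep Gomory cuts by random perturbation: a convergent cutting plane method for bounded mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cuts that are deep for the Euclidean distance are usually obtained from an auxiliary optimization problem. The Gomory mixed-integer cuts of the simplex tableau cost almost nothing, but can be arbitrarily shallow. We show that they become deep when the basis is chosen by solving the relaxation with randomly perturbed costs and right-hand sides. On a full-dimensional polytope, moving the right-hand sides by O(τ) gives, with probability at least 1/2, a depth of order √τ times the fractionality of the row. The number of constraints enters only through its logarithm. The same estimates show that solving one perturbed linear program and adding one Gomory cut per round converges almost surely to the optimal value of every feasible mixed-integer program with a bounded relaxation. The objective need not be integer-valued. If the mixed-integer hull is full-dimensional and the dimension is fixed, polynomially many rounds in 1/ε give accuracy ε with high probability. For deepest split cuts it suffices to perturb the costs; for arbitrary facet-defining cuts it does not.

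**Key-words:** integer programming, cut generation, Gomory cuts, disjunctive cuts, random perturbation, convex analysis

## Introduction

A pure cutting plane method for a mixed-integer program repeats three operations:

- a linear relaxation is solved;
- an integer variable with a fractional value is selected;
- a cut derived from the split disjunction on this variable is added to the relaxation.

Cadoux [10] argues that the cut should be deep and facet-defining, and computes such cuts by projecting onto the reverse polar of the split polyhedron. This takes a sequence of linear and quadratic programs. At the other extreme, Gomory's mixed-integer cut [17] is read from one row of the tableau. Two questions arise. How much work is needed to obtain a deep cut? And does the repetition of such cuts solve the problem?

The known convergence theorems require more than the three operations above. Gomory's proof uses a lexicographic rule and treats the objective as one more integer variable; see [20, 23] for recent variants. The finite lift-and-project method of [5] concerns 0-1 variables. The split cut algorithm of [9] needs an objective supported on the integer variables. In general, no finite sequence of split cuts proves the optimal value [12], and the finite methods of [11, 13, 18] use disjunctions with many terms.

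Even convergence in the limit is delicate. Iterated closures converge to the mixed-integer hull [15, 21]. However, Owen and Mehrotra [21] give a planar example where every method that cuts off the current optimum by splits on single variables converges to a wrong value (see also [7]). Their remedy is to separate all nearly optimal vertices. Undominated split cuts are intersection cuts of suitable, possibly infeasible, bases [2, 6], and non-optimal bases are used in heuristics [14, 16]. The difficulty is to find good bases, since the optimal ones are observed to become ill-conditioned as cuts accumulate [22].

We show that a random perturbation finds them. In each round, the costs and right-hand sides are perturbed and the linear program is solved. Gomory's cut is then computed from the resulting basis with the *unperturbed* data. For every feasible program with a bounded relaxation, the bound converges almost surely to the optimal value (Theorem 3.2). The perturbations may be arbitrarily small. There is no auxiliary separation problem, vertex enumeration or lexicographic rule. To our knowledge, this is the first convergence theorem for general bounded programs that uses one tableau per round and splits only on the given integer variables.

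The proof rests on one observation. The entries of the tableau are mixed second derivatives of the optimal value, which is convex in the costs and concave in the right-hand sides. An integration by parts bounds their mean square independently of the number of constraints. The resulting depth exceeds the random displacement of the constraints, however many cuts have already been added.

Exponential perturbations of right-hand sides were used for the simplex method by Kelner and Spielman [19]. A square-root dependence on the noise appears in the pivot bounds of [3, 4], which suggested our approach. Our proof does not use these results.

Section 1 relates the depth of a Gomory cut to the norm of a tableau row. Section 2 bounds this norm for a perturbed program. Section 3 states the algorithm, proves its convergence and estimates the number of rounds. Section 4 returns to the deepest and the facet-defining cuts of [10].

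## 1 Gomory cuts and their depth

Consider the program

$$z^*=\max\{c\cdot x\;;\;Ax\le b,\ x_i\in\mathbb Z\text{ for }i\in I\},\tag{1}$$

where $x\in\mathbb R^n$ and $q:=|I|\ge1$. The rows $a_1,\dots,a_m$ of $A$ are scaled to Euclidean norm 1, and equations are written as pairs of inequalities. Let $S$ be the feasible set, and put

$$R(\delta):=\{x\;;\;a_j\cdot x\le b_j+\delta,\ j=1,\dots,m\},\qquad R:=R(0).$$

We assume throughout that $R$ is nonempty and bounded. Then $m\ge2$ and $R(3)$ is bounded. We fix an upper bound $D\ge1$ on the diameter of $R(3)$.

The distance from a real number $v$ to $\mathbb Z$ is denoted by $\langle v\rangle$. The *fractionality* of a point is $f(x):=\max_{i\in I}\langle x_i\rangle$.

A *basis* is a set $B$ of $n$ linearly independent rows. Its basic solution $\bar x=A_B^{-1}b_B$ need not be feasible. Let $g^i$ be the $i$-th row of $A_B^{-1}$, completed by zeros for $j\notin B$. The $i$-th row of the tableau is the identity

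$$x_i=\bar x_i-\sum_{j\in B}g^i_j\,(b_j-a_j\cdot x).\tag{2}$$

**Definition (Gomory cut)** Let $i\in I$ with $\bar x_i\notin\mathbb Z$. A Gomory cut of row $i$ is an inequality, valid for $S$, of the form

$$\sum_{j\in B}\gamma_j(b_j-a_j\cdot x)\ge1,\qquad\text{with}\quad0\le\gamma_j\le\frac{|g^i_j|}{\langle\bar x_i\rangle}.\tag{3}$$

Let $f_0=\bar x_i-\lfloor\bar x_i\rfloor$. The classical choice is $\gamma_j=\max\{g^i_j/f_0,\,-g^i_j/(1-f_0)\}$. By (2), this cut holds at every point of $R$ with $x_i\le\lfloor\bar x_i\rfloor$ or $x_i\ge\lceil\bar x_i\rceil$. Gomory's strengthening for integer slacks only decreases the $\gamma_j$, so it is covered as well.

The normal of (3) is $\alpha=\sum_j\gamma_ja_j$. If $\alpha=0$, every point violates (3), since $\bar x$ does. The cut then proves that $S$ is empty, and we regard its depth as infinite. Otherwise we write it as $a\cdot x\le a_0$ with $\|a\|=1$. Its *depth* at a point $x$ is $a\cdot x-a_0$.

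**Lemma 1.1** *Let $\lambda\ge0$ and let $x$ satisfy $a_j\cdot x\ge b_j+\lambda$ for all $j\in B$. The depth at $x$ of a Gomory cut of row $i$ is at least*

$$\lambda+\frac{\langle\bar x_i\rangle}{\|g^i\|_1}.$$

**Proof** Put $\Gamma=\sum_j\gamma_j$. The point $x$ violates (3) by at least $1+\Gamma\lambda$. Divide by $\|\alpha\|\le\Gamma$ and use $\Gamma\le\|g^i\|_1/\langle\bar x_i\rangle$. ∎

We therefore look for bases whose rows $g^i$ are short.

## 2 The tableau of a perturbed program

### 2.1 An inequality for saddle functions

Two probability laws will be used. For the costs, fix $\sigma>0$ and take the density

$$w(u)=\frac1\sigma\cos^2\frac{\pi u}{2\sigma},\qquad|u|\le\sigma.$$

It satisfies

$$w(\pm\sigma)=0,\qquad w\le\frac1\sigma,\qquad\int\frac{(w')^2}{w}=\frac{\pi^2}{\sigma^2}.\tag{4}$$

For the right-hand sides, let $\mathcal E(m,s)$ be the law of $s\ln U$, where $s>0$ and $U$ is uniform on $[1,m+1]$. Its density is $v(\beta)=e^{\beta/s}/(ms)$ on $[0,s\ln(m+1)]$, so that

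$$v'=\frac vs,\qquad v(0)=\frac1{ms}.\tag{5}$$

We write $\partial_j$ for $\partial/\partial\beta_j$.

**Theorem 2.1** *Let $m\ge1$ and let $\varphi(u,\beta)$ be a Lipschitz function on $[-\sigma,\sigma]\times[0,s\ln(m+1)]^m$, of class $C^2$ near almost every point. Assume that:*

- *$\varphi$ is convex in $u$, and $\partial_u\varphi$ lies almost everywhere in a fixed interval of length $W$;*
- *$\varphi$ is concave and nondecreasing in each $\beta_j$, and $\sum_j\partial_j\varphi\le Y$ almost everywhere.*

*Let $u$ have density $w$ and let each $\beta_j$ have law $\mathcal E(m,s)$, all independent. Then*

$$\mathbb E\sum_{j=1}^m(\partial_u\partial_j\varphi)^2\le\frac{\pi^2Y^2}{\sigma^2}+\frac{4YW}{s\sigma}.\tag{6}$$

**Proof** Suppose first that $\varphi$ is smooth on the closed box. Put $y_j=\partial_j\varphi\ge0$, $g_j=\partial_u\partial_j\varphi$ and $h=\partial_u^2\varphi\ge0$. The third derivatives cancel in

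$$\partial_u(y_jg_j)-\partial_j(y_jh)=g_j^2-h\,\partial_j^2\varphi\ \ge\ g_j^2.\tag{7}$$

We estimate the expectations of the two terms on the left.

For the first, integrate by parts in $u$. By (4) and $\|y\|\le Y$,

$$\mathbb E\sum_j\partial_u(y_jg_j)=-\mathbb E\Big[\frac{w'}{w}\;y\cdot g\Big]\le\frac12\,\mathbb E\|g\|^2+\frac{\pi^2Y^2}{2\sigma^2}.$$

For the second, integrate by parts in $\beta_j$. Since $y_jh\ge0$, the boundary term at the right end can be dropped, and (5) gives

$$-\mathbb E\,\partial_j(y_jh)\le\frac1s\,\mathbb E[y_jh]+\frac1{ms}\,\mathbb E\big[(y_jh)|_{\beta_j=0}\big].$$

For every fixed $\beta$ we have $\int h\,w\,du\le W/\sigma$. After summation over $j$, the first terms on the right contribute at most $YW/(s\sigma)$, because $\sum_jy_j\le Y$. So do the $m$ second terms, because $y_j\le Y$. Thus (7) yields

$$\mathbb E\|g\|^2\le\frac12\,\mathbb E\|g\|^2+\frac{\pi^2Y^2}{2\sigma^2}+\frac{2YW}{s\sigma},$$

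which is (6).

In the general case, let $Z$ have a smooth density with compact support in the interior of the box. For $0<\rho<1$, put $\varphi_\rho(p)=\mathbb E\,\varphi((1-\rho)p+\rho Z)$. This function is smooth on the closed box and satisfies the assumptions with the same $W$ and $Y$. As $\rho\to0$, its second derivatives converge to those of $\varphi$ at every point near which $\varphi$ is $C^2$. Fatou's lemma concludes. ∎

**Remark** The identity in (7) is the classical divergence form of a Hessian determinant. Related derivative estimates hold for general monotone maps [1]. What matters here is that $m$ does not appear on the right of (6).

### 2.2 The perturbation

Fix a set $J$ with $I\subset J\subset\{1,\dots,n\}$ and a number $\tau\in(0,1]$. Put

$$L=\ln(m+1),\qquad s=\frac{\tau}{nL^2},\qquad\theta=sL=\frac{\tau}{nL}.\tag{8}$$

Since $L>1$, we have $s\le\theta\le\tau$.

**Definition (Perturbed program)** Draw independently $u_i$ with density $w$ for $i\in J$, then $\beta_0$ with law $\mathcal E(1,\tau)$, and $\beta_1,\dots,\beta_m$ with law $\mathcal E(m,s)$. Set $u_i=0$ for $i\notin J$ and

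$$\tilde c=c+u,\qquad\lambda=\tau+\beta_0,\qquad\tilde b_j=b_j+\lambda+\beta_j.$$

The perturbed program is

$$\max\{\tilde c\cdot x\;;\;Ax\le\tilde b\}.\tag{9}$$

All constraints are thus relaxed by a common amount $\lambda\in[\tau,2\tau]$, and each by a further amount $\beta_j\in[0,\theta]$. The feasible set of (9) lies between $R$ and $R(3\tau)$.

A basis $B$ is *optimal* for (9) if $\tilde x=A_B^{-1}\tilde b_B$ is feasible for (9) and $y_B=A_B^{-\top}\tilde c\ge0$. Such a basis always exists.

Let $C$ be the box of all possible vectors $\tilde c$, and let $\Lambda$ bound their norm. We measure the effect of relaxing the constraints by

$$\eta=\max_{c'\in C}\Big(\max_{R(3\tau)}c'\cdot x-\max_Rc'\cdot x\Big),\qquad\kappa=\frac{\pi^2\eta^2}{\sigma^2}+\frac{4D\eta}{\sigma}.\tag{10}$$

**Theorem 2.2** *Whichever optimal basis of (9) is chosen, each $i\in I$ satisfies*

$$\mathbb E\big(\theta\,\|g^i\|_1\big)^2\le\kappa\qquad\text{and}\qquad\mathbb E\Big(\tau\sum_jg^i_j\Big)^2\le\kappa.$$

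**Proof** Let $y$ be an optimal dual solution of (9). Weak duality for $R$ gives $y\cdot b\ge\max_R\tilde c\cdot x$. Hence

$$\tau\|y\|_1\le y\cdot(\tilde b-b)\le\eta.$$

We set $Y=\eta/\tau$.

Fix all random variables except $u_i,\beta_1,\dots,\beta_m$, and let $\varphi$ be the value of (9) as a function of these. It is Lipschitz, convex in $u_i$, and concave and nondecreasing in the $\beta_j$.

The parameters for which a given basis is optimal form a closed polyhedron, whose boundary has measure zero. At almost every point, every optimal basis $B$ therefore remains optimal in a neighbourhood. There $\varphi=\tilde c^\top A_B^{-1}\tilde b_B$, so

$$\partial_{u_i}\varphi=\tilde x_i,\qquad\partial_j\varphi=y_j,\qquad\partial_{u_i}\partial_j\varphi=g^i_j.$$

Theorem 2.1 applies with $W=D$. The vector $g^i$ has at most $n$ nonzero entries, and $n\theta^2=s\tau$ by (8). Therefore

$$\mathbb E\big(\theta\|g^i\|_1\big)^2\le s\tau\,\mathbb E\|g^i\|^2\le s\tau\Big(\frac{\pi^2\eta^2}{\tau^2\sigma^2}+\frac{4D\eta}{\tau s\sigma}\Big)\le\kappa.$$

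For the second bound, let only $u_i$ and $\beta_0$ vary. Now $\partial_0\varphi=\|y\|_1\le Y$ and $\partial_{u_i}\partial_0\varphi=\sum_jg^i_j$. Apply Theorem 2.1 with $1$ and $\tau$ in place of $m$ and $s$, and multiply by $\tau^2$. ∎

### 2.3 Deep cuts from the tableau

Theorem 2.2 does not require $R$ to have an interior. When it has one, $\kappa$ is of order $\tau$.

**Theorem 2.3** *Assume that $R$ contains a ball of radius $r$ and that $\tau\le r\sigma/(3\Lambda D)$. Then $\tilde x$ lies within distance $3\tau D/r$ of $R$, and*

$$\kappa\le\frac{42\,\tau\Lambda D^2}{r\sigma}.\tag{11}$$

*With probability at least $1/2$, for all $i\in I$ with $\bar x_i\notin\mathbb Z$, every Gomory cut of row $i$ has depth at least*

$$\frac{\langle\bar x_i\rangle}{10\,nD\ln(m+1)}\sqrt{\frac{\tau\sigma r}{q\Lambda}}\tag{12}$$

*at both $\bar x$ and $\tilde x$.*

**Proof** Every constraint has slack at least $r$ at the centre $p$ of the ball. Hence

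$$R(3\tau)\subset p+(1+3\tau/r)(R-p).$$

This gives the bound on the distance, and also $\eta\le3\tau\Lambda D/r\le\sigma$. Then $\kappa\le(\pi^2+4D)\eta/\sigma\le14D\eta/\sigma$, which proves (11).

By Theorem 2.2 and Markov's inequality, $\sum_{i\in I}(\theta\|g^i\|_1)^2\le2q\kappa$ with probability at least $1/2$. Lemma 1.1 then gives a depth of at least $\langle\bar x_i\rangle\theta/\sqrt{2q\kappa}$ at both points. Substitute (8) and (11). ∎

The depth is of order $\sqrt\tau$, whereas $\tilde x$ is within $O(\tau)$ of $R$. For a row with $\langle\bar x_i\rangle\ge\varepsilon$, take $\tau$ inverse polynomial in $n$, $\ln m$, $D$, $\Lambda$, $1/r$, $1/\sigma$ and $1/\varepsilon$. The cut then enters $R$ itself to an inverse polynomial depth.

**Example** Let $R$ be a regular $m$-gon circumscribed about the unit circle, with $m$ large, $c=(0,1)$, $I=J=\{1\}$ and $\sigma=1/2$. If $\tau=L/m^2$, no side disappears in (9). The optimal basis consists of two consecutive rows, and $\|g^1\|$ is of order $m$. The classical cut has depth $O(1/m)=O(\sqrt\tau)$, so the exponent $1/2$ in (12) cannot be lowered. With unperturbed right-hand sides the depth is also $O(1/m)$. Perturbing only the costs thus cannot give a bound with logarithmic dependence on $m$.

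## 3 Cutting plane algorithm

### 3.1 The algorithm

The parameters are $\sigma>0$, the set $J\supset I$, an integer $K\ge1$ and a nonincreasing sequence $\tau_t\in(0,1]$. Arithmetic is exact.

**Algorithm 1 (Gomory cuts from perturbed bases)** Start with the system of (1); set $t=1$.

*Step 1 (Relaxation).* Let $R_t$ be the polytope defined by the current system. If it is empty, stop.

*Step 2 (Choice of a basis).* Form (9) for the current system, with $\tau=\tau_t$ and fresh random numbers. Compute any optimal basis $B$, with vertex $\tilde x^t$.

*Step 3 (Cut).* Compute $\bar x=A_B^{-1}b_B$ from the unperturbed data. If $f(\bar x)>0$, add a Gomory cut of a row $i\in I$ with $\langle\bar x_i\rangle=f(\bar x)$.

*Step 4 (Optional cuts).* Add at most $K-1$ other inequalities valid for $S$. Increase $t$ by 1 and loop to Step 1.

Cuts are scaled to unit normals and are never removed. With $K=1$, one cut is added per round. With $K=q$, Step 4 can add the Gomory cuts of all other fractional rows. An index $t$ on $\lambda$, $\theta$, $\eta$ or $\kappa$ refers to round $t$. The sequence $\theta_t$ is nonincreasing, and the same $D$ serves for all rounds.

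### 3.2 Convergence

Fix $\varepsilon\in(0,1/2]$. Call round $t$ *regular* if

$$\theta_t\|g^i\|_1\le\frac\varepsilon8\quad\text{and}\quad\tau_t\Big|\sum_jg^i_j\Big|\le\frac\varepsilon8\qquad\text{for all }i\in I.$$

Theorem 2.2 and Markov's inequality give

$$\mathbb P(\text{round }t\text{ is not regular}\mid\text{earlier rounds})\le\frac{128\,q\,\kappa_t}{\varepsilon^2}.\tag{13}$$

**Lemma 3.1** *Among the first $T$ rounds, at most $(4D/\theta_T)^{n+1}$ are regular and satisfy $f(\tilde x^t)\ge\varepsilon$.*

**Proof** Consider such a round $t$. For $i\in I$, identity (2) gives

$$|\tilde x^t_i-\bar x_i|=\Big|\sum_jg^i_j(\lambda_t+\beta_j)\Big|\le2\tau_t\Big|\sum_jg^i_j\Big|+\theta_t\|g^i\|_1\le\frac{3\varepsilon}8.$$

The row chosen in Step 3 therefore has $\langle\bar x_i\rangle\ge\varepsilon/2$. If its cut has a zero normal, this round is the last. Otherwise, by Lemma 1.1, the cut $a\cdot x\le a_0$ satisfies

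$$a\cdot\tilde x^t-a_0\ge\lambda_t+4\theta_t.$$

In a later round $t'$ this cut belongs to the system, so

$$a\cdot\tilde x^{t'}-a_0\le\lambda_{t'}+\theta_{t'}\le\lambda_{t'}+\theta_t.$$

Subtracting, we obtain $a\cdot(\tilde x^t-\tilde x^{t'})-(\lambda_t-\lambda_{t'})\ge3\theta_t$. The points $(\tilde x^t,\lambda_t)$ and $(\tilde x^{t'},\lambda_{t'})$ of $\mathbb R^{n+1}$ are thus at distance at least $3\theta_t/\sqrt2>2\theta_T$.

All these points lie in a set of diameter at most $D+2$. Comparing volumes of balls bounds their number by

$$\Big(1+\frac{D+2}{\theta_T}\Big)^{n+1}\le\Big(\frac{4D}{\theta_T}\Big)^{n+1}.\qquad∎$$

We can now state the main result.

**Theorem 3.2** *Let the relaxation of (1) be nonempty and bounded. Choose any $\sigma>0$ and $\tau_1\in(0,1]$, and run Algorithm 1 with $\tau_t=\tau_1\,t^{-1/(n+2)}$. The following holds with probability 1.*

1. *If $S$ is empty, the algorithm stops after finitely many rounds.*
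2. *If $S$ is nonempty, then $\max_{R_t}c'\cdot x\to\max_Sc'\cdot x$ for every $c'\in C$. In particular $\max_{R_t}c\cdot x\to z^*$. Moreover, a subsequence of $(\tilde x^t)$ converges to an optimal solution of (1).*
3. *If $S$ is nonempty, $c=0$ and $J=\{1,\dots,n\}$, then $R_t$ converges to $\operatorname{conv}S$ in the Hausdorff distance.*

**Proof** The algorithm can stop only if $S$ is empty. We work on the event that it never stops. Then $R_\infty=\bigcap_tR_t$ is a nonempty compact convex set containing $S$.

*Almost all rounds are regular.* The compact sets $R_t(3\tau_t)$ decrease, and their intersection is $R_\infty$ because $\tau_t\to0$. They therefore converge to $R_\infty$ in the Hausdorff distance. Since $R_\infty\subset R_t$, it follows that $\eta_t\to0$ and $\kappa_t\to0$.

Fix $\varepsilon$. The conditional probabilities in (13) tend to 0. By the strong law for bounded martingale differences, the irregular rounds almost surely have density zero. This means that there are $o(T)$ of them among the first $T$.

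*Almost all vertices are nearly integral.* The system has at most $m+KT$ rows in round $T$, so $1/\theta_T=O(T^{1/(n+2)}\ln T)$. The bound of Lemma 3.1 is thus $o(T)$. Letting $\varepsilon$ range over a sequence tending to 0, we obtain almost surely:

$$\text{for every }\varepsilon>0,\text{ the rounds with }f(\tilde x^t)\ge\varepsilon\text{ have density zero.}\tag{14}$$

*Passage to the limit.* The costs $\tilde c^t$ are independent and identically distributed, with support $C$. Apply the law of large numbers to a countable base of $C$. Almost surely, every nonempty relatively open subset of $C$ is visited with positive density.

Let $c'\in C$. By (14) and compactness, there is a subsequence along which

$$\tilde c^t\to c',\qquad f(\tilde x^t)\to0,\qquad\tilde x^t\to x^*.$$

The point $x^*$ lies in $R_\infty$ and has $f(x^*)=0$, so $x^*\in S$. In particular $S$ is nonempty, which proves 1.

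For $x\in R_\infty$ we have $\tilde c^t\cdot\tilde x^t\ge\tilde c^t\cdot x$, hence $c'\cdot x^*\ge c'\cdot x$. Therefore

$$\lim_t\max_{R_t}c'\cdot x=\max_{R_\infty}c'\cdot x=c'\cdot x^*=\max_Sc'\cdot x.$$

This proves 2, the last assertion being the case $c'=c$. In case 3, the support functions of $R_\infty$ and $\operatorname{conv}S$ agree near the origin, so these two compact convex sets coincide. ∎

**Remark** The size $\sigma$ of the cost perturbation does not have to tend to 0. The algorithm closes the gap for a whole box of objectives at once.

**Remark** The bound cannot in general reach $z^*$ in finitely many rounds of split cuts [12]. An optimal solution is nevertheless found in finite time, almost surely. In each round, fix the integer variables at the rounded values of $\tilde x^t$ and solve the remaining linear program. Along the subsequence of assertion 2, the rounded values are eventually optimal.

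### 3.3 The number of rounds

The proof above gives no rate for $\eta_t\to0$. When $\operatorname{conv}S$ has an interior, Theorem 2.3 supplies one.

**Theorem 3.3** *Assume that $\operatorname{conv}S$ contains a ball of radius $r$ and that $\|c\|\le1$. For $\varepsilon\in(0,1/2]$, run Algorithm 1 with $J=I$ and*

$$\sigma=\frac{\varepsilon}{\sqrt q\,D},\qquad\tau_t=\tau=\frac{r\,\varepsilon^3}{2^{15}q^{3/2}D^3}.$$

*Put*

$$H=\frac{4nD\ln(m+K)}{\tau},\qquad T=\big\lceil(32\,nH\ln H)^{n+1}\big\rceil,$$

*where $m$ is the initial number of rows. With probability at least $1-e^{-T/8}$, some round $t\le T$ satisfies*

$$f(\tilde x^t)<\varepsilon,\qquad\tilde x^t\in R(\varepsilon),\qquad c\cdot\tilde x^t\ge\max_{R_t}c\cdot x-\varepsilon\ge z^*-\varepsilon.\tag{15}$$

**Proof** The last two properties in (15) hold in every round, because $3\tau\le\varepsilon$ and $\|\tilde c-c\|D\le\varepsilon$.

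Every $R_t$ contains the ball, and we may take $\Lambda=2$. By (11), $\kappa_t\le84\cdot2^{-15}\varepsilon^2/q$. The probability in (13) is then less than $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ of the first $T$ rounds are regular, except with probability at most $e^{-T/8}$.

Since $H\ge2^{17}n$, we have $32nH\ln H\le H^3$, and so $1+\ln T\le8n\ln H$. The number $m_T$ of rows in round $T$ satisfies $\ln(m_T+1)\le(1+\ln T)\ln(m+K)$. Hence

$$(4D/\theta_T)^{n+1}\le\big(H(1+\ln T)\big)^{n+1}\le(8nH\ln H)^{n+1}\le T/16.$$

By Lemma 3.1, some regular round has $f(\tilde x^t)<\varepsilon$. ∎

For a fixed program, $T=O\big((\varepsilon^{-3}\ln(1/\varepsilon))^{n+1}\big)$. There are finitely many possible integer parts, and Hoffman's error bound applies to each. For small $\varepsilon$, a point satisfying (15) is therefore within $O(\varepsilon)$ of $S$, and the bound after $T$ rounds is at most $z^*+O(\varepsilon)$. These constants depend on the program.

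## 4 Deepest cuts and facets

We now leave the right-hand sides unperturbed. For a vertex $x$ of $R$ with $x_i\notin\mathbb Z$, $i\in I$, the split polyhedron is

$$Q=\operatorname{conv}\{x'\in R\;;\;x'_i\le\lfloor x_i\rfloor\text{ or }x'_i\ge\lceil x_i\rceil\}.$$

It does not contain $x$. If it is empty, so is $S$. Otherwise there is a unique deepest cut separating $x$ from $Q$, and its depth is the distance $d(x,Q)$ [10, Theorem 2.3].

### 4.1 Deepest cuts

The next lemma is an isolation argument of the kind used in [8].

**Lemma 4.1** *Let $\varepsilon\in(0,1/2]$ and $\delta>0$. The probability that some vertex $x$ maximizing $\tilde c$ over $R$ has an index $i\in I$ with $\langle x_i\rangle\ge\varepsilon$ and $d(x,Q)<\delta$ is at most*

$$\frac{2q(D+2)\Lambda\delta}{\varepsilon\sigma}.$$

**Proof** Fix $i$, an integer $k$ and all costs other than $\tilde c_i$. Put

$$\psi(v)=\max\{\tilde c\cdot x'\;;\;x'\in R,\ x'_i=v\},$$

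with value $-\infty$ if the slice is empty. This function is concave, and $\psi(v)-\tilde c_iv$ does not depend on $\tilde c_i$.

Suppose that $x_i\in[k+\varepsilon,k+1-\varepsilon]$ and $d(x,Q)<\delta$. Since $\psi$ is largest at $x_i$, the maximum of $\tilde c$ over $Q$ is $\max\{\psi(k),\psi(k+1)\}$. It exceeds $\psi(x_i)-\Lambda\delta$.

If it is attained at $k$, then $0\le\psi(k+\varepsilon)-\psi(k)<\Lambda\delta$. This confines $\tilde c_i$ to a fixed interval of length $\Lambda\delta/\varepsilon$, which has probability at most $\Lambda\delta/(\varepsilon\sigma)$. The case of $k+1$ is symmetric. Finally, at most $q(D+2)$ pairs $(i,k)$ can occur. ∎

**Theorem 4.2** *Let the relaxation of (1) be nonempty and bounded. In each round, draw a fresh $\tilde c^t$ and take a vertex $\tilde x^t$ maximizing it over $R_t$. If $f(\tilde x^t)>0$, split on a most fractional variable. Stop if $Q$ is empty; otherwise add finitely many inequalities that are valid for $Q$ and imply the deepest cut. Then the three conclusions of Theorem 3.2 hold with probability 1.*

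**Proof** Fix $\varepsilon$ and $\delta$. If $d(\tilde x^t,Q)\ge\delta$, all later vertices are at distance at least $\delta$ from $\tilde x^t$. This happens at most $(1+2D/\delta)^n$ times.

By Lemma 4.1 and the martingale strong law, the rounds with $f(\tilde x^t)\ge\varepsilon$ almost surely have upper density at most $2q(D+2)\Lambda\delta/(\varepsilon\sigma)$. Letting $\delta\to0$ gives (14). The last part of the proof of Theorem 3.2 then applies unchanged. ∎

This covers the families of facets implying the deepest cut that [10] seeks to compute.

### 4.2 Facet-defining cuts

Theorem 4.2 becomes false if the deepest cut is replaced by an arbitrary violated facet of $Q$. The example below uses an alternation of two splits, as do those of [12, 21].

**Example** Let $n=4$, $I=\{1,2\}$, $c=(1,1,1,1)$ and $\sigma=1/10$. Put $\ell_1=(x_1+4x_2)/3$ and $\ell_2=(4x_1+x_2)/3$. For $0<h\le1/8$, define $P_h$ by

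$$x_1+x_2\le\tfrac34,\qquad0\le x_3\le\min\{4h\ell_1,\,h\ell_2\},\qquad0\le x_4\le\min\{\ell_1,\ell_2\}.$$

Its projection on $(x_1,x_2)$ is the triangle with vertices $(0,0)$, $(1,-\frac14)$ and $(-\frac14,1)$. Hence $S=\{0\}$ and $z^*=0$.

The polytope is a pyramid with apex $0$, and every $\tilde c\in C$ is maximized on its base $x_1+x_2=\frac34$. Take $x_3$ and $x_4$ at their upper bounds and let $x_1$ vary along the base. The term in $x_4$ has slope at least $0.9$ in absolute value, and the other terms together have slope at most $0.75$. The optimal vertex is therefore always $(\frac38,\frac38,\frac{5h}8,\frac58)$.

Split on $x_1$. If $x_1\le0$ then $\ell_2\le\ell_1/4$, and if $x_1\ge1$ then $\ell_1=0$. In both cases

$$x_3\le\tfrac h4\,\ell_1.$$

This cut removes the optimal vertex. It is tight at the four affinely independent points $0$, $(1,-\frac14,0,0)$, $(0,\frac34,\frac h4,0)$ and $(0,\frac34,\frac h4,\frac14)$ of $Q$. It is strict at $(-\frac14,1,0,0)\in Q$. It therefore defines a facet of $Q$.

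The new relaxation is $P_{h/4}$ with $x_1$ and $x_2$ exchanged. These two variables are equally fractional, so we may split on them alternately forever. Every cut is facet-defining, and the bound stays above $11/8$ for all draws of the costs.

## Conclusion

Of the two qualities of a cut studied in [10], depth ensures convergence under random costs, while the facet property alone does not. Sufficient depth can be obtained without any projection. Once the right-hand sides are also perturbed, the Gomory cuts of the resulting bases close the gap of every bounded mixed-integer program, almost surely.

The method keeps all its cuts, and it uses the perturbed basis without reoptimizing for the true data. Our bound on the number of rounds needs a full-dimensional hull and is exponential in the dimension. We have made no numerical experiments. We do not know whether Gomory cuts also converge when only the costs are perturbed.
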